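\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}

\title{Minimax Regret for Reinforcement Learning from Multi-Source Preferences with an Unknown Imperfection Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

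\begin{document}
\maketitle

\begin{abstract}
Preference labels for reinforcement learning often come from several sources, none of which follows the intended objective exactly. \citet{shi} model this with $M$ sources whose deviations over $K$ episodes total at most $\omega$. Their algorithm takes $\omega$ as an input, and its regret bound contains the term $(d_T+d_P)\omega$, where $d_T$ and $d_P$ are the eluder dimensions of the comparison and transition classes. We reduce this term to $O(\sqrt{d_T}\,\omega)$ with an algorithm that does not know $\omega$, while keeping the $1/\sqrt M$ gain from pooling labels. The sources may change adaptively between episodes. They may also react to the current trajectories, within a second, known budget $\nu$. For linear rewards and linear mixture transitions of dimensions $\tilde d_T$ and $\tilde d_P$ and horizon $H$, we prove matching lower bounds. Once $K\ge\max\{M\tilde d_T^2,H\tilde d_P^2\}$, the minimax regret is
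\[
\tilde\Theta\Big(\min\Big\{K,\ \tilde d_T\sqrt{K/M}+\tilde d_T^{1/2}\omega+\tilde d_T\nu+\tilde d_P\sqrt{HK}\Big\}\Big).
\]
The algorithm builds policy covers without reading labels, replays them in random order, and fits the replayed labels by clipped pairwise tests at all scales at once.
\end{abstract}

\tableofcontents

\section{Introduction}

Reinforcement learning from human feedback (RLHF) trains a policy from comparisons of trajectories. When several annotators or reward models label each comparison, averaging reduces their noise but leaves any bias they share. The size of that bias is measured against an objective that the learner never observes, so it is rarely known.

\citet{shi} introduced a regret model for this problem. In each of $K$ episodes, $M$ sources compare the learner's trajectory with a reference rollout. The preference probabilities of each source differ from the ideal ones by at most $\omega$ in total. Given $\omega$, their main theorem bounds the regret by
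\begin{equation}\label{eq:old}
\tilde O\Big(\sqrt{d_TK\log N_T/M}+(d_T+d_P)\,\omega+\sqrt{d_PHK\log N_P}+HK\epsilon\Big).
\end{equation}
Here $d_T,d_P$ are eluder dimensions, $N_T,N_P$ are covering numbers, and $\epsilon$ is a subsampling accuracy. The imperfection term in their lower bound is only $\omega$, and their first open problem asks for a method that needs no bound on $\omega$.

This paper determines the coefficient of $\omega$, up to a logarithmic factor, and attains it without knowing $\omega$. The contributions are the following.
\begin{itemize}
\item \textbf{A smaller imperfection term with no budget as input.} In the model of \citet{shi}, with unknown transitions and general function classes, our algorithm has regret
\begin{equation}\label{eq:new}
\tilde O\Big(\sqrt{d_TK\log N_T/M}+\sqrt{d_PK\log N_P}+d_T\log N_T\Big)+O\big(\sqrt{d_T}\,\omega\big).
\end{equation}
The last term contains no logarithm and no dependence on $H$ or on the transition class. The bound remains valid when the sources change between episodes. Remark~\ref{rem:conv} compares our complexity measures with those in (\ref{eq:old}).

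\item \textbf{The minimax rate for linear models.} The three terms of the linear bound change as follows. Our algorithm also pays an additive $\tilde O(\tilde d_T^2)$, which the first term absorbs when $K\ge M\tilde d_T^2$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcccc}
\hline
& Labels & Imperfection & Transitions & Given $\omega$\\\hline
\citet{shi} & $\tilde d_T\sqrt{K/M}$ & $(\tilde d_T+H\tilde d_P)\omega$ & $\tilde d_P^{3/2}H\sqrt K$ & yes\\
Theorem~\ref{thm:linear} & $\tilde d_T\sqrt{K/M}$ & $\tilde d_T^{1/2}\omega$ & $\tilde d_P\sqrt{HK}$ & no\\
Lower bound & $\tilde d_T\sqrt{K/M}$ & $\tilde d_T^{1/2}\omega$ & $\tilde d_P\sqrt{HK}$ & yes\\\hline
\end{tabular}
\end{center}

\item \textbf{Sources that react to the current episode.} Suppose the sources can spend a further budget $\nu$ after seeing the trajectories. Given $\nu$, the same algorithm pays an extra $\tilde O(d_T\nu)$. This coefficient is tight, and the input $\nu$ cannot be removed. The open problem of \citet{shi} therefore has a positive answer for $\omega$ and a negative answer for $\nu$.

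\item \textbf{Technical analysis.} Exploring an unknown MDP is sequential, and a source can concentrate its budget on the few informative episodes of a sequential learner. We therefore read labels only during a random replay of the exploration policies. The replay turns a cumulative budget into a small average bias. We then show that a poor estimate is corrected faster than the epochs grow, so the algorithm never has to detect one.
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:model} and~\ref{sec:alg} give the model and the algorithm, and Section~\ref{sec:results} states the results. The appendices contain the proofs.

\section{Related Work}\label{sec:related}

\textbf{RL from imperfect preferences.} The closest work is \citet{shi}, whose protocol and regret we adopt. It builds on the general function approximation analysis of \citet{chen22}. More recently, \citet{ni} treat a risk-sensitive objective with a known number $C$ of flipped labels, linear rewards of dimension $d$, and known or tabular transitions. Their corruption term is proportional to $dC$.

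\textbf{Corruption-robust bandits and RL.} Our two budgets correspond to weak and strong corruption. For linear bandits with strong corruption $C$, the optimal term is $dC$, and adaptation to $C$ is impossible \citep{bogunovic,he}. \citet{digu} obtain the same term for adversarial linear bandits. For weak corruption, \citet{liu} obtain the optimal term $\sqrt d\,C$ by sampling from an optimal design over a known action set, and they show that randomization is necessary. For nonlinear classes, the term of \citet{ye} is linear in the eluder dimension.

The model selection method of \citet{wei} removes knowledge of a weak budget. It inherits the corruption coefficient of its base algorithm, and it compares realized returns at resolution $\sqrt K$, so it does not give a $\sqrt{K/M}$ term. We know of no earlier $\sqrt{d_T}\,\omega$ bound for a cumulative budget and a general class, even with $H=M=1$ and $\omega$ known.

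\textbf{Misspecification.} A source that never changes is a misspecified reward. In linear bandits, misspecification is amplified by $\sqrt d$ \citep{du,lattimore}, and its level need not be known \citep{foster}. For time-varying deviations $c_k$, the bound of \citet{foster} depends on $(K\sum_kc_k^2)^{1/2}$, which can be as large as $\sqrt{K\omega}$.

\textbf{Horizon dependence.} With observed additive rewards of total at most one, $\tilde d_P\sqrt{HK}$ is the minimax rate for stage-dependent linear mixtures \citep{zhou}. Horizon-free bounds for general classes are due to \citet{huang} and \citet{wang}. Our planner uses optimistic maximum likelihood, as the latter paper does. We give a direct analysis for changing, non-Markovian scores on pairs of trajectories.

\textbf{Borrowed techniques.} Guessing a corruption level at several sampling rates comes from \citet{lykouris}. Re-estimating gaps in each epoch, so that old errors decay, comes from \citet{gupta}; \citet{chen21} carry this to tabular RL. Bonus-driven policy covers appear in \citet{agarwal}. Clipped test statistics were used by \citet{zhang} and applied to corruption by \citet{wei}. We also use estimation by pairwise tests \citep{birge}, the selection rule of \citet{lepski}, and the counting argument of \citet{russo}. The lower bounds adapt known constructions, which we credit where they are used.

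\section{Problem Formulation}\label{sec:model}

Notation: We write $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. The symbol $O(\cdot)$ hides only absolute constants, and $\tilde O(\cdot)$ also hides logarithms of $K$, $H$, $1/\delta$ and the dimensions. Throughout, $K\ge2$ and $\delta\in(0,1)$.

The MDP has horizon $H$, a fixed initial state, and an unknown kernel $P^*=(P_h^*)_{h<H}$ in a known class $\cP$. The state and action sets $\cS,\cA$ are finite, and their sizes never enter the bounds. Policies may be randomized and may depend on the trajectory so far. Let $\Gamma=(\cS\times\cA)^H$ and $\cX=\Gamma\times\Gamma$. In episode $k$ the learner draws a policy $\pi_k$ and observes $x_k=(\tau_k,\tau_{k,0})\in\cX$. This pair consists of independent rollouts of $\pi_k$ and of a known reference policy $\pi_0$.

The ideal preference probability is $q^*(\tau,\tau_0)=\sigma(R^*(\tau)-R^*(\tau_0))$, for a link $\sigma$ and a trajectory reward $R^*$. The general upper bounds use only that $q^*$ belongs to a known class $\cF_T\subseteq[0,1]^{\cX}$.

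\subsection{Multi-Source Imperfect Preference Feedback}

Let $\cH_{k-1}$ contain everything determined before the learner draws $\pi_k$, including its earlier random choices. After $x_k$ is generated, each source $m\in[M]$ chooses a probability $p_k^m$, and the learner receives conditionally independent labels $f_k^m\sim\mathrm{Ber}(p_k^m)$. Write
\[
y_k=\frac1M\sum_mf_k^m=q^*(x_k)+\Delta_k+\eta_k,\qquad \Delta_k=\frac1M\sum_mp_k^m-q^*(x_k).
\]

\begin{assumption}[Budgets]\label{ass}
There are $\cH_{k-1}$-measurable numbers $c_k\in[0,1]$ such that, almost surely,
\[
\sum_{k=1}^Kc_k\le\omega\qquad\text{and}\qquad\sum_{k=1}^K(|\Delta_k|-c_k)_+\le\nu .
\]
\end{assumption}

We call $\omega$ the \emph{committed} budget and $\nu$ the \emph{reactive} budget. Only the average deviation over the sources is constrained.

\begin{example}[The model of \citealp{shi}]\label{ex:fixed}
There, source $m$ uses a fixed reward $R^m$, and $\sum_k|p_k^m-q^*(x_k)|\le\omega$ for every sequence of pairs that can be generated. Repeating one feasible pair $K$ times shows that $|\Delta_k|\le\omega/K$. Assumption~\ref{ass} holds with the same $\omega$ and with $\nu=0$.
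\end{example}

\begin{example}[Changing sources]
Suppose that before each episode every source picks a new comparison function based on the past. If the sup-norm distances from $q^*$ sum to at most $\omega$ for each source, then again $\nu=0$. This allows $\lfloor\omega\rfloor$ episodes of arbitrary labels at adaptively chosen times.
\end{example}

\begin{example}[A budget on the realized path]\label{ex:path}
\citet{shi} also describe their deviations as history-dependent. The broadest reading lets $p_k^m$ depend on everything and bounds only the realized total deviation. This is Assumption~\ref{ass} with $c_k=0$ and with their budget in the role of $\nu$.
\end{example}

\subsection{Performance Metric}

For $f:\cX\to\mathbb R$, let $J_P(\pi,f)$ be the mean of $f(\tau,\tau_0)$ for independent rollouts of $\pi$ and $\pi_0$ under $P$. Put $J=J_{P^*}$ and
\[
G_f(\pi)=\max_{\pi'}J(\pi',f)-J(\pi,f),\qquad G=G_{q^*},\qquad \Reg(K)=\sum_{k=1}^KG(\pi_k).
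\]

\subsection{Function Approximation}

A point $z$ is \emph{$\epsilon$-independent} of $z_1,\dots,z_n$ for a class $\mathcal G$ if some difference $g$ of two members of $\mathcal G$ has $\sum_ig(z_i)^2\le\epsilon^2$ and $|g(z)|>\epsilon$. The eluder dimension $\dim_E(\mathcal G,\epsilon_0)$ is the largest length of a sequence in which, for some common $\epsilon\ge\epsilon_0$, each point is $\epsilon$-independent of its predecessors. We replace it by $1$ if it is $0$. Covers are taken in the sup norm and are subsets of the class.

Let $d_T=\dim_E(\cF_T,1/K)$, and let $\cF$ be a smallest $(2/K)$-cover of $\cF_T$, of size $N_T$.

For the transitions, put $\gamma=\delta/(16HK^3)$ and fix any partition of $[H-1]$ into blocks. For a block $B$, consider the class of functions
\[
(h,s,a,V)\mapsto\langle P_h(\cdot\mid s,a),V\rangle\quad\text{on }B\times\cS\times\cA\times[0,1]^{\cS},\qquad P\in\cP .
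\]
Let $d_B$ be its eluder dimension at scale $\gamma$. Let $\cP_B$ be a set of $N_B$ kernels $(P_h)_{h\in B}$ that gives a $\gamma$-cover of it. Define
\[
D_P=\sum_Bd_B\ln(N_B/\gamma),
\]
and set $D_P=0$ if $P^*$ is known or $H=1$. For the partition with one block we write $d_P,N_P$ for $d_B,N_B$.

\begin{remark}[Conventions]\label{rem:conv}
Our $d_T$ and $N_T$ are at most those of \citet{shi}, who use the difference class of $\cF_T$ at scale $1/K$. Their transition class is indexed by $(P,V)$ and is also measured at scale $1/K$. We make $V$ an argument, following \citet{ayoub}, allow every $V\in[0,1]^{\cS}$, and use scale $\gamma$. The transition terms of (\ref{eq:old}) and (\ref{eq:new}) are comparable only up to this convention. The improvement of the imperfection term and the linear rates do not depend on it.
\end{remark}

The \emph{linear setting} has $R^*(\tau)=\langle\phi_R(\tau),\theta_R\rangle$ in dimension $\tilde d_T$, with $\|\phi_R\|_2\le1$ and $\|\theta_R\|_2\le B_R$. It has $P_h^*(s'\mid s,a)=\langle\phi_P(s,a,s'),\theta_h\rangle$ in dimension $\tilde d_P$, with $\|\theta_h\|_2\le B_P$ and $\|\sum_{s'}\phi_P(s,a,s')V(s')\|_2\le1$ for $V\in[0,1]^{\cS}$. On $[-2B_R,2B_R]$ the derivative of $\sigma$ lies between two positive constants. This is the usual condition behind the estimate $d_T=\tilde O(\tilde d_T)$, which \citet{shi} also use. We treat these two constants, $B_R$ and $B_P$ as fixed.

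\section{Algorithm Design}\label{sec:alg}

Algorithm~\ref{alg} runs in epochs $j=1,2,\dots$ and stops after $K$ episodes. Epoch $j$ has levels $\ell\in[j]$ of sizes $n_\ell=2^\ell$, with total size $m_j=2^{j+1}-2$. A low level uses few samples and tolerates a large bias. A high level is more accurate but tolerates less bias. Each level has a threshold $\beta_\ell$ and a clipping value $\lambda_\ell$, given in Appendix~\ref{app:par}. Neither depends on $\omega$. For $\lambda>0$ let
\[
\psi_\lambda(a)=\max\{-\lambda,\min\{a,\lambda\}\},\qquad \rho_\lambda(a)=a\,\psi_\lambda(a)=\min\{a^2,\lambda|a|\}.
\]

\begin{algorithm}[ht]
\caption{Cover, Replay and Test}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, $\delta$, the function classes, and $\nu$ (zero in Example~\ref{ex:fixed}). Pick any $\hat q_1\in\cF$.
\FOR{epoch $j=1,2,\dots$}
\FOR{level $\ell=1,\dots,j$}
\STATE \textbf{Step 1:} Start a fresh run of the planner.
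\STATE \textbf{Step 2:} Run it for $n_\ell$ episodes on the scores (\ref{eq:score}), ignoring the labels. Store its policies.
\ENDFOR
\STATE \textbf{Step 3:} For $m_j$ episodes, execute a uniformly random policy stored in this epoch and record the labels.
\STATE \textbf{Step 4:} Choose $\hat q_{j+1}$ by the tests (\ref{eq:test}).
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Step 1: Optimistic planning for a given score.} Before episode $t$ of a run, the planner receives a function $r_t:\cX\to[0,1]$. For $P\in\cP_B$, let $\mathcal L_{t,B}(P)$ be the product of $P_h(s'\mid s,a)$ over all transitions with $h\in B$ in both rollouts of the earlier episodes of the run. Define
\[
\mathcal C_t=\prod_B\Big\{P\in\cP_B:\ \mathcal L_{t,B}(P)\ge\frac{\gamma}{N_B}\max_{P'\in\cP_B}\mathcal L_{t,B}(P')\Big\}.
\]
The planner picks $(P^t,\pi_t)$ to maximize $J_P(\pi,r_t)$ over $P\in\mathcal C_t$ and all policies, and executes $\pi_t$. If $P^*$ is known, it maximizes $J(\pi,r_t)$.

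\textbf{Step 2: Label-free policy covers.} Let $\pi_{\ell,t}$ and $x_{\ell,t}$ be the policy and the pair in episode $t$ of the level-$\ell$ run. We suppress the epoch index. The planner receives
\begin{equation}\label{eq:score}
r_t=\tfrac19\big(\hat q_j+8b_{\ell,t}\big),
\end{equation}
where, for $t\in[n_\ell+1]$,
\[
b_{\ell,t}(x)=\max\Big\{|f(x)-g(x)|:\ f,g\in\cF,\ \sum_{i<t}\rho_{\lambda_\ell}\big((f-g)(x_{\ell,i})\big)\le1200\beta_\ell\Big\}.
\]
Weight $1$ on the bonus would be enough for optimism. The larger weight makes the error of the next estimate a small fraction of the current estimated gap.

\textbf{Step 3: Randomized replay.} In each replay episode $k$, draw $(\ell_k,t_k)$ uniformly from the $m_j$ stored indices, using fresh randomness, and execute $\pi_{\ell_k,t_k}$. The number $c_k$ is fixed before this draw, so the committed budget cannot be aimed at a rare level or a rare pair.

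\textbf{Step 4: Clipped tests at all levels.} Summing over the replay episodes of the current epoch, let
\begin{equation}\label{eq:test}
T_\ell(g,f)=\sum_{k:\,\ell_k=\ell}\psi_{\lambda_\ell}\big(g(x_k)-f(x_k)\big)\Big(y_k-\frac{f(x_k)+g(x_k)}2\Big).
\end{equation}
Note that $T_\ell(g,f)=-T_\ell(f,g)$. A function $f\in\cF$ \emph{passes} level $\ell$ if $\max_{g\in\cF}T_\ell(g,f)\le18\beta_\ell$. Choose $\hat q_{j+1}\in\cF$ to pass all of the levels $1,\dots,\ell'$, with $\ell'\in\{0,\dots,j\}$ as large as possible.

Like \citet{shi}, we assume that the optimization problems can be solved, and we make no claim about running time.

\section{Theoretical Results}\label{sec:results}

\subsection{A Lower Bound}

Both negative results are in the linear setting, with $\sigma(z)=\max\{0,\min\{1,\frac12+z\}\}$, $B_R=1/4$ and $B_P=2$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\tilde d_T\ge4$, $\tilde d_P\ge2$, $H\ge2$ and $K\ge\max\{\tilde d_T^2/M,H\tilde d_P^2\}$. For every $\omega,\nu\ge0$ and every algorithm, which may know both budgets, some linear instance satisfying Assumption~\ref{ass} has
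\[
\E[\Reg(K)]\ge c\,\min\Big\{K,\ \tilde d_T\sqrt{K/M}+\omega\sqrt{\tilde d_T/\ln K}+\tilde d_T(\nu+1)+\tilde d_P\sqrt{HK}\Big\},
\]
where $c>0$ is absolute. If $\nu=0$, the sources can be taken as in Example~\ref{ex:fixed}.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The first three terms arise with known transitions. The last shows that no number of sources reduces the cost of learning the dynamics.

\subsection{A Counterexample: The Reactive Budget Cannot Be Left Unknown}

The next statement transfers Theorem 4.12 of \citet{he} to preference feedback. Appendix~\ref{app:counter} has the proof.

\begin{proposition}[No adaptation to $\nu$]\label{prop:counter}
Let $\tilde d_T\ge2$ and $0<\mathcal R\le(\tilde d_T-1)K/64$. Suppose that an algorithm has expected regret at most $\mathcal R$ on every linear instance with known transitions and ideal sources. Then its expected regret is at least $K/64$ on some such instance with imperfect sources satisfying $\omega=0$ and $\nu=4\mathcal R/(\tilde d_T-1)$.
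\end{proposition}

Thus any algorithm with the optimal rate for ideal sources is defeated by a reactive budget of $\tilde O(1+\sqrt{K/M})$.

\subsection{Regret Upper Bounds with an Unknown Imperfection Budget}

\subsubsection{Upper Bounds Under Linear Function Approximation}

\begin{theorem}[Linear setting]\label{thm:linear}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} with one block per stage satisfies, with probability at least $1-\delta$,
\[
\Reg(K)\le\tilde O\Big(\tilde d_T\sqrt{K/M}+\tilde d_T^{1/2}\omega+\tilde d_T\nu+\tilde d_P\sqrt{HK}+\tilde d_T^2\Big).
\]
The term $\tilde d_P\sqrt{HK}$ is absent if the transitions are known.
\end{theorem}

If $K\ge M\tilde d_T^2$, the last term is at most the first. Taking $\delta=1/K$ and using $\Reg(K)\le K$, Theorems~\ref{thm:lower} and~\ref{thm:linear} give the minimax rate in the abstract. Appendix~\ref{app:linear} derives Theorem~\ref{thm:linear} from the next result.

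\subsubsection{Upper Bounds Under General Function Approximation}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\iota=\ln(12K^2N_T/\delta)$. Under Assumption~\ref{ass}, Algorithm~\ref{alg}, which is not given $\omega$, satisfies with probability at least $1-\delta$
\[
\Reg(K)\le O\Big(\sqrt{d_TK\iota/M}+\sqrt{d_T}\,\omega+\sqrt{D_PK}\,\ln(1/\gamma)+d_T(\iota+\nu)\ln^3(eK)\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. One block and $\nu=0$ give (\ref{eq:new}). In that case the regret is sublinear in $K$ for every $\omega=o(K/\sqrt{d_T})$, as long as the terms without $\omega$ are. By comparison, the plug-in method of \citet{shi} has only the trivial guarantee once $\omega$ exceeds the value supplied to it.

\subsection{Known Total Budget}

The additive term $d_T\iota$ matters only when $M$ is larger than about $K/(d_T\iota)$. If the total budget is known, a simpler algorithm avoids it.

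\begin{theorem}[Known total budget]\label{thm:known}
Given $\omega+\nu$, the algorithm of Appendix~\ref{app:known} satisfies, with probability at least $1-\delta$,
\[
\Reg(K)\le O\Big(\sqrt{d_TK\iota/M}+\sqrt{D_PK}\,\ln(1/\gamma)+d_T(\omega+\nu+1)\ln(eK)+\ln(1/\delta)\Big).
\]
\end{theorem}

In the linear setting with $\omega=0$, which is Example~\ref{ex:path}, this matches Theorem~\ref{thm:lower} for every $M$, including the additive $\tilde d_T$.

\section{Conclusion and Future Work}

Imperfection whose size is fixed before an episode costs $\sqrt{d_T}$ per unit, and its total need not be known. Imperfection that reacts to the episode costs $d_T$ per unit, and a bound on its total must be supplied. Neither cost depends on the dynamics. In linear models all leading terms are optimal up to logarithms.

Two questions remain open. We do not know whether the additive $d_T\log N_T$ in Theorem~\ref{thm:main} can be reduced to $d_T$ while keeping the term $\sqrt{d_T}\,\omega$. We also do not know whether the same guarantee can be reached with standard regression oracles in place of the tests (\ref{eq:test}).

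\appendix

\section{Detailed Design of the Parameters}\label{app:par}

Set
\[
C_P=500^2D_P\ln^2(1/\gamma),\qquad A_1=\sqrt{d_T\iota/M+C_P},\qquad A_2=d_T(\iota+\nu)\ln(eK),
\]
and for each level
\[
\alpha_\ell=\frac{A_1}{\sqrt{n_\ell}}+\frac{A_2}{n_\ell},\qquad \beta_\ell=\frac{n_\ell\alpha_\ell^2}{d_T},\qquad \lambda_\ell=\frac{\beta_\ell}{\iota+\nu}.
\]
The number $\alpha_\ell$ is the accuracy that level $\ell$ aims for. Since $\iota>2$,
\begin{equation}\label{eq:par}
\beta_\ell\ge\iota/M,\qquad n_\ell\alpha_\ell\ge\max\{\sqrt{C_Pn_\ell},A_2\},\qquad \alpha_1\ge\sqrt{d_T},\qquad \alpha_{\ell+1}\le\alpha_\ell\le2\alpha_{\ell+1}.
\end{equation}
The threshold $\beta_\ell$ is larger than the label noise requires. A level already pays for learning the transitions, so it can tolerate a matching amount of bias at no further cost. This keeps $D_P$ out of the coefficient of $\omega$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

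It suffices to prove each of the four terms separately, capped at $K$, because the maximum of four numbers is at least their average. Unused feature coordinates are set to zero.

We use Assouad's argument in the following form. Let instances be indexed by $\xi\in\{\pm1\}^n$. Suppose that the laws of the interaction have KL divergence at most $1/2$ whenever the indices differ in one coordinate. Suppose also that the learner produces vectors $Z_k$ with $\E_\xi G(\pi_k)\ge\kappa\sum_i\Pr_\xi(Z_{k,i}\ne\xi_i)$. By Pinsker's inequality, the two error probabilities for coordinate $i$ in such a pair of instances sum to at least $1/2$. Averaging over $\xi$ gives
\begin{equation}\label{eq:assouad}
\max_\xi\E_\xi[\Reg(K)]\ge\kappa nK/4 .
\end{equation}
We also use $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$.

In Cases 1--3 there is one state, $d=\tilde d_T$, and the feature of a trajectory depends only on its first action, which we call an arm. The reference policy plays an extra arm with feature $0$. An arm with feature $\phi$ then has ideal preference probability $\frac12+\langle\phi,\theta_R\rangle$.

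\subsection{Case 1: Label Noise}

This is the standard hypercube instance. The arms are $a\in\{\pm1\}^d$ with features $a/\sqrt d$, and the sources are ideal. Let $\theta_R=\zeta\sqrt d\,\xi$ with $\zeta=1/(8\sqrt{KM})$. Then $\|\theta_R\|_2=\zeta d\le1/8$, and all label means lie in $[3/8,5/8]$. Neighboring instances have divergence at most $KM(2\zeta)^2\cdot64/15<1/2$. Each coordinate in which the played arm differs from $\xi$ costs at least $\zeta$. By (\ref{eq:assouad}), the regret is at least $d\sqrt{K/M}/32$.

\subsection{Case 2: Fixed Imperfect Sources}

We use nearly orthogonal features, as in \citet{du} and \citet{lattimore}. Let $N=4K$ and $\varrho=\sqrt{4\ln N/d}$, and suppose first that $\varrho\le1/2$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product larger than $\varrho$ in absolute value with probability at most $2/N^2$. A union bound gives unit vectors $\phi_1,\dots,\phi_N$ with $|\langle\phi_i,\phi_{i'}\rangle|\le\varrho$ for $i\ne i'$. These are the arms.

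Let $\zeta=\min\{1/4,\omega/(K\varrho)\}$. In instance $i$, put $\theta_R=\zeta\phi_i$. Every source uses the reward that equals $\zeta$ on arm $i$ and $0$ elsewhere. Each deviation is at most $\zeta\varrho\le\omega/K$, as Example~\ref{ex:fixed} requires.

Until arm $i$ is played, all labels are fair coins. A learner that receives fair coins plays at most $K$ of the $4K$ arms. So for some $i$, arm $i$ is never played in instance $i$ with probability at least $3/4$. All other arms have gap at least $\zeta/2$, and the regret is at least $\frac38\min\{K/4,\omega/\varrho\}$.

If $\varrho>1/2$, then $d=O(\ln K)$, and the two-arm instance of \citet{shi} suffices. Take features $e_1,e_2$ and $\theta_R=\zeta e_i$ with $\zeta=\min\{1/4,\omega/K\}$, and let all sources use reward $0$. The labels do not depend on $i\in\{1,2\}$, so the regret is at least $K\zeta/2$ for some $i$.

\subsection{Case 3: Reactive Sources}

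We follow \citet{bogunovic}. The arms are $e_1,\dots,e_d$, and $\theta_R=e_i/4$ in instance $i$. Let $r=\lfloor4\nu\rfloor+1$. The sources report fair coins on the first $r-1$ plays of arm $i$ and are ideal otherwise. This costs at most $\nu$.

Let $n=\min\{K,\lfloor dr/4\rfloor\}$, and let $Y_i$ count the plays of arm $i$ in the first $n$ episodes. When all labels are fair coins, some $i$ has $\E Y_i\le n/d$. By Markov's inequality, the event $\{Y_i<r,\ Y_i\le n/2\}$ then has probability at least $1-\frac14-\frac2d\ge\frac14$. It has the same probability in instance $i$, because on this event the first $n$ episodes use only fair coins. The regret is therefore at least $n/32=\Omega(\min\{K,d(\nu+1)\})$.

\subsection{Case 4: Unknown Transitions}

We adapt the construction of \citet{zhou}, adding a reference policy that reveals nothing. Put
\[
m=\tilde d_P-1,\qquad H'=H-1,\qquad p=\frac1{4H'},\qquad \zeta=\frac1{16\sqrt{H'K}} .
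\]
The condition on $K$ gives $m\zeta\le p/4$. There is an initial state $0$ and an absorbing state $1$. The actions are $\{\pm1\}^m\cup\{0\}$, and $\pi_0$ always plays $0$. At stage $h$, action $a$ moves state $0$ to state $1$ with probability $p+\zeta\langle a,\xi_h\rangle$, where $\xi_h\in\{\pm1\}^m$. This is a linear mixture with $\theta_h=\sqrt2\,(1,\zeta\sqrt m\,\xi_h)$, $\phi_P(1,a,0)=0$, and
\[
\phi_P(0,a,1)=\frac{(p,\ a/\sqrt m)}{\sqrt2},\qquad \phi_P(0,a,0)=\frac{(1-p,\ -a/\sqrt m)}{\sqrt2},\qquad \phi_P(1,a,1)=\frac{(1,0)}{\sqrt2}.
\]
These satisfy the norm conditions. The sources are ideal, and $R^*(\tau)=\frac14\one\{s_H=1\}$ for every $\xi$.

The reference rollouts, and the labels given the trajectories, have laws that do not depend on $\xi$. A coordinate of $\xi$ affects at most one transition per episode. That transition has a probability $p'\in[3p/4,5p/4]$, so $p'(1-p')\ge p/2$. Neighboring instances therefore have divergence at most $8K\zeta^2/p=1/8$.

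Let $Z_{k,h}$ be the action of $\pi_k$ at stage $h$ along the path that stays in state $0$. We may draw these actions at the start of the episode. The probability of never leaving state $0$ is then $\prod_h(1-p-\zeta\langle Z_{k,h},\xi_h\rangle)$. Any product of at most $H'$ factors of this form is at least $1-5/16>1/2$. Replacing the actions by $\xi_h$ one stage at a time shows that the gap is at least
\[
\frac14\cdot\frac12\sum_h\zeta\big(m-\langle Z_{k,h},\xi_h\rangle\big)\ \ge\ \frac\zeta8\,\#\{(h,i):Z_{k,h,i}\ne\xi_{h,i}\}.
\]
By (\ref{eq:assouad}), the regret is at least $m\sqrt{H'K}/512$. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Use one state and arms $e_1,\dots,e_d$ as above, with $d=\tilde d_T$. Let $Y_i$ count the plays of arm $i$ in all $K$ episodes. With $\theta_R=e_1/16$ and ideal sources, some $i\ge2$ has $\E Y_i\le16\mathcal R/(d-1)$. Put $r=32\mathcal R/(d-1)\le K/2$. Then $\Pr(Y_i\le r)\ge1/2$.

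Now take $\theta_R=e_1/16+e_i/8$, and let the sources report fair coins on the first $\lfloor r\rfloor$ plays of arm $i$. This costs at most $r/8=4\mathcal R/(d-1)$. The two interactions can be coupled to agree until arm $i$ is played more than $r$ times, so still $\Pr(Y_i\le r)\ge1/2$. On this event at least $K/2$ episodes have gap at least $1/16$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Step A analyzes the planner, and Step B collects the high-probability events. Steps C and D control one epoch. Step E shows that the errors contract from one epoch to the next.

\subsection{Preliminaries}\label{app:prelim}

We may assume that $q^*\in\cF$. To see this, replace $q^*$ by a member of $\cF$ within distance $2/K$, and replace $c_k$ by $\min\{1,c_k+2/K\}$. Assumption~\ref{ass} then holds with budgets $(\omega+2,\nu)$, and the regret changes by at most $4$. Both changes are absorbed by the claimed bounds.

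\begin{lemma}[Concentration]\label{lem:conc}
Let $u>0$. Each of the three inequalities below holds with probability at least $1-e^{-u}$.
\begin{enumerate}
\item[(a)] If $Z_1,\dots,Z_n\in[0,b]$ are adapted and have conditional means $\bar Z_t$, then
\[
\sum_tZ_t\le2\sum_t\bar Z_t+bu,\qquad \sum_t\bar Z_t\le2\sum_tZ_t+2bu .
\]
\item[(b)] If $w_k$ is determined before the labels of episode $k$ are drawn, then for all $n$ at once
\[
\sum_{k\le n}w_k\eta_k\le\frac14\sum_{k\le n}w_k^2+\frac u{2M}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. So the exponentials of the partial sums of $(Z_t-2\bar Z_t)/b$ and of $(\bar Z_t/2-Z_t)/b$ are supermartingales. Hoeffding's lemma and the independence of the labels bound the conditional mean of $e^{s\eta_k}$ by $e^{s^2/(8M)}$. So $\exp(\sum_{k\le n}(2Mw_k\eta_k-Mw_k^2/2))$ is also a supermartingale. Apply Ville's maximal inequality to each.
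\end{proof}

The next lemma is the argument of \citet{russo} with truncated squares.

\begin{lemma}[Counting]\label{lem:count}
Let $\epsilon\ge\epsilon_0$ and $b\ge0$. Let $g_1,\dots,g_n$ be differences of members of $\mathcal G$. Suppose that for every $t$,
\[
|g_t(z_t)|>\epsilon\qquad\text{and}\qquad\sum_{i<t}\min\{g_t(z_i)^2,\epsilon^2\}\le b\,\epsilon^2 .
\]
Then $n\le(b+1)\dim_E(\mathcal G,\epsilon_0)$.
\end{lemma}

\begin{proof}
Start with $\lfloor b\rfloor+1$ empty lists. Append $z_t$ to a list on which the sum of $g_t^2$ is at most $\epsilon^2$. Such a list exists, since otherwise every list would contribute at least $\epsilon^2$ to the truncated sum. Each point is then $\epsilon$-independent of its predecessors in its list, so no list is longer than $\dim_E(\mathcal G,\epsilon_0)$.
\end{proof}

\begin{lemma}[Sum of clipped widths]\label{lem:width}
Let $n\le K$, and let $g_1,\dots,g_n$ be differences of members of $\cF$ with $\sum_{i<t}\rho_\lambda(g_t(x_i))\le\Lambda$ for every $t$. Then
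\[
\sum_{t\le n}|g_t(x_t)|\le1+d_T+2\sqrt{d_T\Lambda n}+d_T(\Lambda/\lambda)\ln K .
\]
\end{lemma}

\begin{proof}
Checking the cases $|a|\le\lambda$ and $|a|>\lambda$ gives $\min\{a^2,\epsilon^2\}\le(1+\epsilon/\lambda)\rho_\lambda(a)$. For $\epsilon\ge1/K$, apply Lemma~\ref{lem:count} to the indices with $|g_t(x_t)|>\epsilon$. Their number is at most
\[
d_T+\min\{n,d_T\Lambda/\epsilon^2\}+d_T\Lambda/(\lambda\epsilon).
\]
Integrate this over $\epsilon\in[1/K,1]$. The range $\epsilon<1/K$ contributes at most $n/K\le1$.
\end{proof}

\subsection{Step A: The Planner}

\begin{lemma}[Regret for changing scores]\label{lem:plan}
Consider a run of $n\le K$ episodes in which each score $r_t:\cX\to[0,1]$ is determined before episode $t$. With probability at least $1-\delta/(2K^2)$,
\[
\sum_{t\le n}G_{r_t}(\pi_t)\le\sqrt{C_Pn}.
\]
\end{lemma}

\begin{proof}
If $P^*$ is known or $H=1$, the left side is zero. Otherwise put $L=\ln(1/\gamma)\ge\ln128$ and $\kappa_B=\ln(N_B/\gamma)$.

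\emph{Reduction to the cover.} Some $\bar P\in\prod_B\cP_B$ is within total variation $\gamma$ of $P^*$ at every $(h,s,a)$. Replace $P^*$ by $\bar P$, keeping the rule that generates the scores and extending it arbitrarily to histories of probability zero. This changes the law of the run by at most $2KH\gamma$ in total variation. For given scores and policies, it changes the sum of the gaps by at most $4KH\gamma\le1$. We work under $\bar P$ and add these errors at the end.

\emph{Confidence sets.} Let $\He^2(p,p')=1-\sum_s\sqrt{p(s)p'(s)}$. For $P\in\cP_B$, let $Q_t(P)=\mathcal L_{t,B}(P)/\mathcal L_{t,B}(\bar P)$. Let $S_t(P)$ be the sum of $\He^2(P_h(\cdot\mid s,a),\bar P_h(\cdot\mid s,a))$ over the transitions that enter $\mathcal L_{t,B}$. When updated one transition at a time, both $Q_t(P)$ and $\sqrt{Q_t(P)}\,e^{S_t(P)}$ are nonnegative supermartingales that start at $1$.

With probability at least $1-2H\gamma$, both stay below $e^{\kappa_B}$ for all $B$, $P$ and $t$. On this event $\bar P\in\mathcal C_t$. Also $Q_t(P^t)\ge e^{-\kappa_B}$ in each block, so
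\begin{equation}\label{eq:hel}
S_t(P^t)\le\tfrac32\kappa_B\qquad\text{for every block $B$ and every $t$.}
\end{equation}

For $z=(h,s,a,V)$, write $p=P_h^t(\cdot\mid s,a)$ and $\bar p=\bar P_h(\cdot\mid s,a)$, and define
\[
g_t(z)=\langle p-\bar p,V\rangle,\qquad v(z)=\operatorname{Var}_{\bar p}(V),\qquad u_t(z)=\frac{g_t(z)^2}{v(z)+|g_t(z)|},
\]
with $0/0=0$. Then $u_t\le|g_t|\le1$. Pair the identity $p-\bar p=2\sqrt{\bar p}(\sqrt p-\sqrt{\bar p})+(\sqrt p-\sqrt{\bar p})^2$ with $V-\langle\bar p,V\rangle$. Cauchy--Schwarz gives $|g_t|\le2\sqrt{2v\He^2(p,\bar p)}+2\He^2(p,\bar p)$. Hence $g_t^2\le32v\He^2(p,\bar p)$ or $|g_t|\le4\He^2(p,\bar p)$, and in both cases
\begin{equation}\label{eq:uhel}
u_t(z)\le32\He^2(p,\bar p).
\end{equation}

\emph{One episode.} Condition on the start of episode $t$. Reveal the states and actions of $x_t$ one at a time, first for the learner's rollout and then for the reference rollout. Let $X_i\in[0,1]$ be the expected score when the first $i$ coordinates are completed under $P^t$, $\pi_t$ and $\pi_0$. Then $X_0=J_{P^t}(\pi_t,r_t)$, and the final value is $r_t(x_t)$.

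Suppose that coordinate $i$ is the result of a transition from $(h,s,a)$. Let $V(s')$ be the value of $X_i$ when that result is $s'$, and let $z_i=(h,s,a,V)$. Under $\bar P$, the variable $X_i$ has conditional mean $X_{i-1}-g_t(z_i)$ and conditional variance $v(z_i)$. At every other coordinate its conditional mean is $X_{i-1}$.

Stop just after the first transition at which the running sum of $u_t(z_i)$ exceeds $1$, or at the end if there is none. Call the transitions up to this time \emph{active}, and write $\sum'$ for a sum over them. Put
\[
W_t=\sum\nolimits'u_t(z_i)\le2,\qquad \bar W_t=\E W_t,\qquad U=\E\sum\nolimits'|g_t(z_i)| .
\]
The conditional mean of $X_i^2-X_{i-1}^2$ is at least $v(z_i)-2|g_t(z_i)|$ at a transition, and it is nonnegative elsewhere. Summing up to the stopping time gives $\E\sum'v(z_i)\le1+2U$. By Cauchy--Schwarz, $U^2\le\bar W_t(1+3U)$, so $U\le\bar W_t^{1/2}+3\bar W_t$.

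The stopped value of $X$ can differ from the final value only if $W_t>1$, which has probability at most $\bar W_t$. When $\bar P\in\mathcal C_t$, optimism therefore gives
\begin{equation}\label{eq:onegap}
\max_\pi J_{\bar P}(\pi,r_t)-J_{\bar P}(\pi_t,r_t)\le X_0-J_{\bar P}(\pi_t,r_t)\le U+\bar W_t\le7\bar W_t^{1/2}.
\end{equation}

\emph{Summing over episodes.} Active points with $|g_t(z)|\le\gamma$ contribute at most $2KH\gamma\le1$ to $\sum_tW_t$. Group the other active points by their block $B$ and by the numbers $\epsilon,w\in\{\gamma,2\gamma,4\gamma,\dots\}$ for which
\[
\epsilon<|g_t(z)|\le2\epsilon,\qquad w<v(z)+|g_t(z)|\le2w .
\]
Here $t$ is the episode of $z$. We have $w\ge\epsilon$, and each block has at most $4L^2$ groups.

Fix a point $z$ of a group, from episode $t$. Every earlier point $z'$ of that group has $v(z')\le2w$, so
\[
u_t(z')\ge\min\{g_t(z')^2,\epsilon^2\}/(3w).
\]
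The sum of $u_t(z')$ over such points in earlier episodes is at most $48\kappa_B$, by (\ref{eq:hel}) and (\ref{eq:uhel}). The sum over such points in episode $t$ is at most $1$, because $z$ is active. The total is at most $49\kappa_B$.

By Lemma~\ref{lem:count}, the group has at most $d_B(1+147w\kappa_B/\epsilon^2)$ points. Each contributes at most $\min\{1,4\epsilon^2/w\}$ to $\sum_tW_t$, so the group contributes at most $589d_B\kappa_B$. Hence $\sum_tW_t\le2356D_PL^2+1$.

By Lemma~\ref{lem:conc}(a), with probability at least $1-\gamma$ we have $\sum_t\bar W_t\le2\sum_tW_t+4L$, which is at most $4720D_PL^2$. Sum (\ref{eq:onegap}), apply Cauchy--Schwarz, and add the error from the reduction. The sum of the gaps is at most $7L\sqrt{4720D_Pn}+1\le\sqrt{C_Pn}$. The failure probability is at most $(2KH+2H+1)\gamma\le\delta/(2K^2)$.
\end{proof}

\subsection{Step B: The High-Probability Event}

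Let $\bar\jmath$ be the epoch that contains episode $K$. Epoch $j$ lasts $2m_j\ge2^{j+1}$ episodes and $K\ge2$, so $2^{\bar\jmath}\le K$. For the analysis, complete the last epoch with ideal labels and $c_k=0$. This preserves both budgets and can only increase the regret.

Fix an epoch $j$. In this step, sums over $k$ range over its replay episodes. Let
\[
\varepsilon_j=\frac1{m_j}\sum_kc_k\in[0,1].
\]
For a level $\ell\le j$, define the measure $\mu_\ell(f)=\sum_{t\le n_\ell}J(\pi_{\ell,t},f)$, which has total mass $n_\ell$. Step 3 of the algorithm ensures that, for every replay episode $k$,
\begin{equation}\label{eq:replay}
\E\big[\one\{\ell_k=\ell\}f(x_k)\mid\cH_{k-1}\big]=\mu_\ell(f)/m_j .
\end{equation}
For $g\in\cF$, abbreviate $\lambda=\lambda_\ell$ and put
\[
w_k=\one\{\ell_k=\ell\}\,\psi_\lambda\big((g-q^*)(x_k)\big),\qquad \hat V=\sum_kw_k\,(g-q^*)(x_k),\qquad V_\ell(g)=\mu_\ell\big(\rho_\lambda(g-q^*)\big).
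\]
Let $\mathcal E$ be the event that the following hold for all $\ell\le j\le\bar\jmath$ and all $g\in\cF$:
\begin{align}
\textstyle\sum_tG_{r_t}(\pi_{\ell,t})&\le\sqrt{C_Pn_\ell},\label{e1}\\
\textstyle\sum_tJ(\pi_{\ell,t},b_{\ell,t})&\le\textstyle2\sum_tb_{\ell,t}(x_{\ell,t})+2\iota,\label{e2}\\
\textstyle\sum_t\rho_\lambda\big((g-q^*)(x_{\ell,t})\big)&\le2V_\ell(g)+\lambda\iota,\label{e3}\\
V_\ell(g)&\le2\hat V+2\lambda\iota,\label{e4}\\
\textstyle\sum_kw_k\eta_k&\le\hat V/4+\iota/(2M),\label{e5}\\
\textstyle\sum_k|w_k|c_k&\le2\varepsilon_j\sqrt{n_\ell V_\ell(g)}+\lambda\iota,\label{e6}\\
\textstyle\sum_kG(\pi_k)&\le\textstyle2\sum_{\ell'\le j}\sum_tG(\pi_{\ell',t})+\iota.\label{e7}
\end{align}

\begin{lemma}
$\Pr(\mathcal E)\ge1-\delta$.
\end{lemma}

\begin{proof}
Inequality (\ref{e1}) is Lemma~\ref{lem:plan}. On $[-1,1]$ we have $\psi_\lambda^2\le\rho_\lambda\le\lambda$. Inequalities (\ref{e2}), (\ref{e3}), (\ref{e4}) and (\ref{e7}) follow from Lemma~\ref{lem:conc}(a), using (\ref{eq:replay}) for (\ref{e4}). Inequality (\ref{e5}) follows from Lemma~\ref{lem:conc}(b) and $\sum_kw_k^2\le\hat V$.

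The terms of (\ref{e6}) lie in $[0,\lambda]$. Because $c_k$ is $\cH_{k-1}$-measurable, (\ref{eq:replay}) shows that their conditional means sum to $\varepsilon_j\,\mu_\ell(|\psi_\lambda(g-q^*)|)$. This is at most $\varepsilon_j\sqrt{n_\ell V_\ell(g)}$ by Cauchy--Schwarz. Lemma~\ref{lem:conc}(a), which allows this sum to be random, gives (\ref{e6}).

There are at most $K^2$ pairs $(j,\ell)$. The total failure probability is at most $\delta/2+6K^2N_Te^{-\iota}=\delta$.
\end{proof}

The rest of the proof is deterministic and takes place on $\mathcal E$. Write $\hat G_j=G_{\hat q_j}$ and $C_0=21000$.

\subsection{Step C: The Cost and Coverage of a Level}

\begin{lemma}[Policy cover]\label{lem:cover}
For every level $\ell$ of epoch $j$ and every policy $\pi$,
\[
\sum_{t\le n_\ell}\hat G_j(\pi_{\ell,t})\le C_0n_\ell\alpha_\ell,\qquad J(\pi,b_{\ell,n_\ell+1})\le\frac{\hat G_j(\pi)+C_0\alpha_\ell}8 .
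\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:width} with $\Lambda=1200\beta_\ell$ to the differences that attain $b_{\ell,t}(x_{\ell,t})$. We have $\sqrt{d_T\beta_\ell n_\ell}=n_\ell\alpha_\ell$ and $\beta_\ell/\lambda_\ell=\iota+\nu$. With (\ref{eq:par}), this gives
\[
\sum_tb_{\ell,t}(x_{\ell,t})\le70n_\ell\alpha_\ell+1201A_2\le1271n_\ell\alpha_\ell .
\]
By (\ref{e2}), $\sum_tJ(\pi_{\ell,t},b_{\ell,t})\le2544n_\ell\alpha_\ell$. By (\ref{e1}) and (\ref{eq:score}), every $\pi$ satisfies
\[
\sum_t\Big(\hat G_j(\pi_{\ell,t})-\hat G_j(\pi)+8J(\pi,b_{\ell,t})-8J(\pi_{\ell,t},b_{\ell,t})\Big)\le9n_\ell\alpha_\ell .
\]
The bonuses are pointwise nonincreasing in $t$. Therefore
\[
\sum_t\hat G_j(\pi_{\ell,t})+8n_\ell J(\pi,b_{\ell,n_\ell+1})\le n_\ell\hat G_j(\pi)+C_0n_\ell\alpha_\ell .
\]
Both terms on the left are nonnegative. Choosing $\pi$ with $\hat G_j(\pi)=0$ gives the first claim, and dropping the first term gives the second.
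\end{proof}

\subsection{Step D: The Tests Adapt to the Bias}

Call a level $\ell\le j$ \emph{valid} in epoch $j$ if $\sqrt{d_T}\,\varepsilon_j\le\alpha_\ell$, or equivalently $n_\ell\varepsilon_j^2\le\beta_\ell$.

\begin{lemma}[Valid levels]\label{lem:test}
If level $\ell$ is valid, then $q^*$ passes it. Moreover, every $f\in\cF$ that passes it satisfies $|f-q^*|\le b_{\ell,n_\ell+1}$ on all of $\cX$.
\end{lemma}

\begin{proof}
Fix $g\in\cF$, and write $V=V_\ell(g)$, $\beta=\beta_\ell$ and $\lambda=\lambda_\ell$. By definition,
\[
T_\ell(g,q^*)=\sum_kw_k\eta_k+\sum_kw_k\Delta_k-\hat V/2 .
\]
Assumption~\ref{ass}, inequality (\ref{e6}) and validity give
\[
\sum_kw_k\Delta_k\le\sum_k|w_k|c_k+\lambda\nu\le2\sqrt{\beta V}+\lambda(\iota+\nu)\le V/16+17\beta .
\]
By (\ref{e5}) and (\ref{eq:par}), the noise term is at most $\hat V/4+\beta/2$. By (\ref{e4}), $\hat V/4\ge V/8-\beta/4$. Together these give
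\begin{equation}\label{eq:margin}
T_\ell(g,q^*)\le18\beta-V_\ell(g)/16\qquad\text{for all }g\in\cF .
\end{equation}
In particular, $q^*$ passes.

If $f$ passes, then $T_\ell(f,q^*)=-T_\ell(q^*,f)\ge-18\beta$, so (\ref{eq:margin}) gives $V_\ell(f)\le576\beta$. By (\ref{e3}), $\sum_t\rho_\lambda((f-q^*)(x_{\ell,t}))\le1153\beta$. The pair $(f,q^*)$ is therefore feasible in the definition of $b_{\ell,n_\ell+1}$.
\end{proof}

\begin{lemma}[Accuracy of the next estimate]\label{lem:next}
For every epoch $j$ and every policy $\pi$,
\[
J\big(\pi,|\hat q_{j+1}-q^*|\big)\le\frac18\hat G_j(\pi)+\frac{C_0}8\Big(\alpha_j+2\sqrt{d_T}\,\varepsilon_j\Big).
\]
\end{lemma}

\begin{proof}
By (\ref{eq:par}), the valid levels form a nonempty initial segment $\{1,\dots,\ell^*\}$. Either $\ell^*=j$, or $\alpha_{\ell^*}\le2\alpha_{\ell^*+1}<2\sqrt{d_T}\,\varepsilon_j$. In both cases $\alpha_{\ell^*}\le\alpha_j+2\sqrt{d_T}\,\varepsilon_j$.

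Since $q^*$ passes levels $1,\dots,\ell^*$, the selection rule makes $\hat q_{j+1}$ pass them too. Apply Lemma~\ref{lem:test} and then Lemma~\ref{lem:cover}, both at level $\ell^*$.
\end{proof}

The coefficient $1/8$ in this lemma does not depend on $\varepsilon_j$. A large bias moves $\ell^*$ down and affects only the additive term. This is the reason for keeping all levels in every epoch.

\subsection{Step E: Errors Contract Across Epochs}

Define
\[
a_j=\max_\pi\Big\{J\big(\pi,|\hat q_j-q^*|\big)-\tfrac12G(\pi)\Big\}\in[0,1].
\]

\begin{lemma}[Contraction]\label{lem:contract}
For every $j$ and $\pi$, we have $G(\pi)\le2\hat G_j(\pi)+4a_j$. Moreover,
\[
\sum_{j\le\bar\jmath}2^ja_j\le4+\frac{C_0}2\sum_{j<\bar\jmath}n_j\alpha_j+C_0\sqrt{d_T}\,\omega .
\]
\end{lemma}

\begin{proof}
Every policy satisfies $|J(\pi,\hat q_j)-J(\pi,q^*)|\le G(\pi)/2+a_j$. Applying this to $\pi$ and to an optimal policy gives $G(\pi)\le\hat G_j(\pi)+G(\pi)/2+2a_j$, which is the first claim. Applying it to $\pi$ and to a maximizer $\hat\pi$ of $J(\cdot,\hat q_j)$ gives
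\[
\hat G_j(\pi)\le G(\pi)-G(\hat\pi)+\tfrac12G(\hat\pi)+\tfrac12G(\pi)+2a_j\le\tfrac32G(\pi)+2a_j .
\]
Substitute this into Lemma~\ref{lem:next}. Since $3/16\le1/2$,
\[
a_{j+1}\le\frac{a_j}4+\frac{C_0}8\Big(\alpha_j+2\sqrt{d_T}\,\varepsilon_j\Big).
\]
Multiply by $2^{j+1}$ and sum over $j<\bar\jmath$. Using $a_1\le1$ and $\sum_j2^j\varepsilon_j\le\sum_jm_j\varepsilon_j\le\omega$, we get
\[
\sum_{j\le\bar\jmath}2^ja_j\le2+\frac12\sum_{j\le\bar\jmath}2^ja_j+\frac{C_0}4\sum_{j<\bar\jmath}n_j\alpha_j+\frac{C_0}2\sqrt{d_T}\,\omega .
\]
Rearranging proves the second claim.
\end{proof}

\subsection{Conclusion}

Let $E_j=\sum_{\ell\le j}\sum_tG(\pi_{\ell,t})$ be the regret of the exploration episodes of epoch $j$. Lemmas~\ref{lem:cover} and~\ref{lem:contract} give
\[
E_j\le2C_0\sum_{\ell\le j}n_\ell\alpha_\ell+4m_ja_j .
\]
By (\ref{e7}), the replay episodes add at most $2E_j+\iota$. Since $2^{\bar\jmath}\le K$,
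\[
\sum_{j\le\bar\jmath}\sum_{\ell\le j}n_\ell\alpha_\ell\le12A_1\sqrt K+A_2\log_2^2K .
\]
Using $m_j\le2^{j+1}$ and Lemma~\ref{lem:contract} once more,
\[
\Reg(K)\le\sum_{j\le\bar\jmath}(3E_j+\iota)\le O\Big(A_1\sqrt K+A_2\ln^2(eK)+\sqrt{d_T}\,\omega\Big).
\]
Substituting $A_1$ and $A_2$ from Appendix~\ref{app:par} proves Theorem~\ref{thm:main}. \qed

\section{Specialization to Linear Function Approximation}\label{app:linear}

We use the following bound of \citet{russo}. Consider the functions $g(\langle\phi(z),\theta\rangle)$ in dimension $d$, where $\|\phi\|_2$ and $\|\theta\|_2$ are bounded by constants and $g'$ lies between two positive constants. This class has eluder dimension at most $Cd\ln(2+1/\epsilon)$ at scale $\epsilon$, where $C$ depends only on those constants. A net of the parameter set gives a bound of the same form on the logarithm of its covering number.

Apply this with $g=\sigma$ and features $\phi_R(\tau)-\phi_R(\tau_0)$. It gives $d_T=\tilde O(\tilde d_T)$ and $\iota=\tilde O(\tilde d_T)$. For a block $B=\{h\}$, apply it with $g$ the identity and features $\sum_{s'}\phi_P(s,a,s')V(s')$. It gives $d_B=\tilde O(\tilde d_P)$ and $\ln N_B=\tilde O(\tilde d_P)$, so $D_P=\tilde O(H\tilde d_P^2)$. Theorem~\ref{thm:main} now yields Theorem~\ref{thm:linear}. \qed

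\section{Proof of Theorem~\ref{thm:known}}\label{app:known}

Put $\nu'=\omega+\nu+2$, $\beta=\iota/M$ and $\lambda=\beta/(2\nu')$. Let $T^{(k)}$ be the statistic (\ref{eq:test}) with clipping value $\lambda$, summed over all episodes before $k$. Let
\[
\mathcal Q_k=\Big\{f\in\cF:\max_{g\in\cF}T^{(k)}(g,f)\le\beta\Big\},\qquad r_k(x)=\max_{f\in\mathcal Q_k}f(x),
\]
with $r_k=0$ if $\mathcal Q_k$ is empty. The algorithm is a single run of the planner on these scores.

After the reduction in Appendix~\ref{app:prelim}, we have $q^*\in\cF$ and $\sum_k|\Delta_k|\le\nu'$. Let $\hat V_k(g)=\sum_{i<k}\rho_\lambda((g-q^*)(x_i))$. By Lemma~\ref{lem:conc}(b), with probability at least $1-N_Te^{-\iota}$, all $g\in\cF$ and all $k$ satisfy
\[
T^{(k)}(g,q^*)\le-\hat V_k(g)/4+\beta/2+\lambda\nu'=\beta-\hat V_k(g)/4 .
\]
So $q^*\in\mathcal Q_k$. By antisymmetry, every $f\in\mathcal Q_k$ has $\hat V_k(f)\le8\beta$. Hence $r_k\ge q^*$, and Lemma~\ref{lem:width} gives
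\[
\sum_k(r_k-q^*)(x_k)\le1+d_T+2\sqrt{8d_TK\iota/M}+16d_T\nu'\ln K .
\]
Finally, $G(\pi_k)\le G_{r_k}(\pi_k)+J(\pi_k,r_k-q^*)$. Lemma~\ref{lem:plan} bounds the sum of the first terms by $\sqrt{C_PK}$. Lemma~\ref{lem:conc}(a) bounds the sum of the second terms by twice the last display plus $2\ln(4/\delta)$. The total failure probability is at most $N_Te^{-\iota}+\delta/(2K^2)+\delta/4\le\delta$. \qed

\end{document}
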